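# A Characterization of Oracle Penalties for Shrinkage in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinkage method has the oracle property if it sets the null coefficients to zero and estimates the others as well as if the null ones were known. We give necessary and sufficient conditions for this. The penalties act coordinatewise but need not be convex, monotone, continuous or finite, and the likelihood or empirical risk need not be smooth. On the scale $n^{-1/2}$, the penalty must have an increasingly steep corner at each zero coefficient and a flat lower envelope at each nonzero one. A third condition excludes distant wells.

We also show that the class of nonrandom oracle penalties does not depend on the loss, the design or the error law: a penalty that has the property almost everywhere for one regular loss has it almost everywhere for all of them. For Gaussian regression we give an exact criterion in increasing dimension, including $p\gg n$ under a bound on the model size. These results answer a question left open by Dustin, Clarke and Clarke, and they correct the oracle theorems stated there.

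*Keywords:* penalized methods, shrinkage, oracle property, nonconvex penalties, cyclical monotonicity.

## 1. Shrinkage and the Oracle Property

The LASSO [1] showed that a penalty can select variables while it estimates them. Fan and Li [2] asked for more, namely that the estimator behave asymptotically as if the true submodel were known. They called this the oracle property (OP) and proved it for a local minimizer under the SCAD penalty. Similar results hold for bridge penalties [3], the adaptive LASSO [4] and the LAD-LASSO [5].

To fix notation, let $Y_i=x_i'\beta_0+\epsilon_i$, $i=1,\dots,n$, with deterministic $x_i\in\mathbb R^p$, and put $S=\{j:\beta_{0j}\ne0\}$. A shrinkage estimator $\hat\beta$ minimizes

$$Q_n(\beta)=L_n(\beta)+\sum_{j=1}^p\pi_{nj}(\beta_j),\qquad L_n(\beta)=\sum_{i=1}^n d(Y_i-x_i'\beta). \tag{1.1}$$

The real-valued function $d$ is a negative log density or a distance, so (1.1) covers both penalized likelihoods and penalized empirical risks.

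Dustin, Clarke and Clarke [6] studied $\pi_{nj}=n\lambda_jf_j$, with data-dependent weights $\lambda_j$ and a separate shape $f_j$ for each coefficient. Write $a_n=\max_{j\in S}\lambda_j$ and $b_n=\min_{j\notin S}\lambda_j$. Their Theorems 2.1 and 2.2 assert the OP when $\sqrt n a_n\to0$, $\sqrt n b_n\to\infty$, and the $f_j$ are smooth with $f_j'(0)=0$. They note that the class of all oracle procedures remains to be characterized, and they conjecture that corners are needed for variable selection.

Those theorems cannot hold as stated. Take $p=1$, $x_i=1$, $\beta_0=0$, standard normal errors and $f(t)=t^2$. The only local minimizer is $\bar Y/(1+2\lambda)$, which is almost surely nonzero.

Other general treatments restrict the form of the penalty. Kinoshita and Yoshida [7] give sufficient conditions for random multiples of a shape that is differentiable off the origin and behaves like $|t|^q$ near it. Feng, Li and Ying [8] give sufficient conditions, and a partial converse, in terms of derivatives of the penalty. Quaini and Trojani [9] characterize oracle behavior for convex penalties through their subgradients. The link between exact zeros and nonsmoothness appears in [2, 10]. In high dimensions, [11, 12, 13] give sufficient conditions for concave and related penalties. We know of no earlier necessary and sufficient condition that is free of shape assumptions.

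Our first contribution is such a condition. Its sufficiency allows arbitrary dependence of the penalty on the data. For nonrandom penalties, its necessity uses only the limit law of the estimator. The tool is the uniqueness of monotone couplings [14]. Cyclical monotonicity of penalized least squares maps has been used for other purposes in [15, 16].

Our second contribution is to show that, up to a null set of parameter values, the OP belongs to the penalty alone. It can be tested with a single loss, along the coordinate axes.

Our third contribution is an exact criterion when $p$ and $|S|$ increase with $n$.

Sec. 2 states these results. Sec. 3 applies them to the weighted penalties of [6] and to penalties with one tuning parameter. Sec. 4 discusses their scope, and Sec. 5 contains the proofs of the theorems.

## 2. Theoretical Results

A *penalty* is any lower semicontinuous function $\pi_{nj}:\mathbb R\to[0,\infty]$ with $\pi_{nj}(0)=0$. It may be random, in which case we take it to be jointly measurable on a complete probability space.

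We assume that $Q_n$ attains its infimum, as it does when $L_n$ is continuous and coercive, and let $\hat\beta$ be any measurable global minimizer. Local minimizers would not give an informative theory: under an arbitrarily small $L^0$ penalty, the least squares fit on every subset is one.

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Put $\hat u=\sqrt n(\hat\beta-\beta_0)$.

### 2.1. General Penalized Likelihoods and Empirical Risks

Let $p$ be fixed and set $G_n(u)=L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)$. This process does not involve $\beta_0$. We call the loss, together with its design and error law, *regular* if the following three conditions hold.

**Condition 1.** $G_n(u)=\frac12u'Hu-Z_n'u+r_n(u)$, where $Z_n$ converges in law to $N(0,J)$, the matrices $H$ and $J$ are positive definite, and the Lipschitz constant of $r_n$ on each bounded set tends to zero.

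**Condition 2.** For some $\gamma>0$, $\ \sup_u\{\gamma\min(|u|^2,n)-G_n(u)\}=O_P(1)$.

**Condition 3.** For each $R$ there is a $B_R>0$ such that $\sup_{|u|\le R\sqrt n}\{G_n(u)-B_R|u|^2\}=O_P(1)$.

For smooth $d$, convex or not, these follow from Taylor's theorem under the usual assumptions: an asymptotically normal score, a locally uniform law of large numbers for the Hessian, and a well separated minimum. The next lemma covers squared, absolute, quantile and Huber losses.

**Lemma 1.** *Let the $x_i$ be bounded with $n^{-1}\sum x_ix_i'\to\Sigma$ positive definite, and let the errors be IID. Let $d$ be convex with right derivative $\psi$. Suppose $E\psi(\epsilon)^2>0$ and $E\psi(\epsilon+t)^2<\infty$ for all $t$. Suppose also that, as $t\to0$, $E\psi(\epsilon+t)=\alpha t+o(t)$ with $\alpha>0$, and $E\{\psi(\epsilon+t)-\psi(\epsilon)\}^2\to0$, and that $E\psi(\epsilon)=0$. Then the loss is regular.*

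Let $T$ be the $p\times p$ matrix whose $S\times S$ block is $H_{SS}^{-1}$ and whose other entries are zero. Then $TZ_n$ is the linear approximation to the normalized error of the estimator that knows $S$. Suppose $P(\hat\beta_{S^c}=0)\to1$. We say that $\hat\beta$ has the *OP* if in addition $\hat u$ converges in law to $N(0,TJT)$. We say it is *oracle equivalent* if in addition $\hat u-TZ_n\to0$. Oracle equivalence implies the OP.

We now turn to the penalty. For $\theta\in\mathbb R$ define

$$c_{nj}(\theta)=\min_{|u|\le1}\pi_{nj}(\theta+u/\sqrt n),\qquad g_{nj}(u)=\pi_{nj}(\theta+u/\sqrt n)-c_{nj}(\theta).$$

**Condition 4** (corner). For every $K$,
$$\kappa_{nj}(K)=\inf_{0<|u|\le K}\frac{\pi_{nj}(u/\sqrt n)}{|u|}\to\infty.$$

**Condition 5** (local flatness at $\theta$). W.h.p. $c_{nj}(\theta)<\infty$, and $\inf_{u\in I}g_{nj}(u)\to0$ for every nonempty bounded open interval $I$.

**Condition 6** (no distant wells at $\theta$). $\ \sup_{u\in\mathbb R}\{-g_{nj}(u)\}/(1+u^2)\to0$.

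We say $\pi_{nj}$ is *flat at* $\theta$ if Conditions 5 and 6 hold. Condition 5 says that $g_{nj}$ epi-converges to zero, the mode of convergence used in [17] to derive limit laws. It constrains only the lower envelope of the penalty.

A converse needs some limit on how the penalty uses the data. We say the penalty *leaves the score free* if it is measurable with respect to $\sigma$-fields $\mathcal F_n$ such that, for every nonempty open $O\subset\mathbb R^p$, $P(Z_n\in O\mid\mathcal F_n)$ is bounded away from zero in probability. This holds for nonrandom penalties and for penalties built from a separate sample. It also holds for penalties built from part of the sample, provided the rest contributes an independent term to $Z_n$ with a nondegenerate normal limit.

In our main result $\beta_0$ may depend on $n$, as long as it is bounded and $S$ is fixed.

**Theorem 2.1** (Oracle Property).

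*(a) Suppose $\pi_{nj}$ satisfies Condition 4 for each $j\notin S$ and is flat at $\beta_{0j}$ for each $j\in S$. Then $\hat\beta$ is oracle equivalent for every regular loss, however the penalty depends on the data.*

*(b) Fix one regular loss and a penalty that leaves the score free. Then $\hat\beta$ is oracle equivalent if and only if $\hat u=O_P(1)$, Condition 4 holds for each $j\notin S$, and Condition 5 holds at $\beta_{0j}$ for each $j\in S$.*

*(c) Let the penalty be nonrandom. For each regular loss, the OP holds if and only if $\hat\beta$ is oracle equivalent. The OP holds for every regular loss if and only if the hypotheses of (a) hold.*

The proof is in Sec. 5.1.

The restrictions in (b) and (c) cannot simply be dropped. Let $S\neq\emptyset$, let $\tilde\beta$ be oracle equivalent, and let $\pi_{nj}$ be zero on $\{0,\tilde\beta_j\}$ and infinite elsewhere. By Condition 2, $\hat\beta=\tilde\beta$ w.h.p., although Condition 5 fails. If $\tilde\beta$ is instead computed from an independent copy of the sample, then $\hat\beta$ has the OP without being oracle equivalent.

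The theorem also characterizes adaptive rules that turn a pilot estimate into a penalty, as in [4]. Such a rule gives the OP for every $\sqrt n$-consistent pilot and every regular loss exactly when the hypotheses of (a) hold along every nonrandom pilot sequence $\beta_0+O(n^{-1/2})$. Necessity follows from (c). For sufficiency, convergence along all such sequences is uniform over bounded multiples of $n^{-1/2}$. It therefore holds in probability for a random pilot, and (a) applies.

### 2.2. Independence of the Loss

At a single parameter value, the OP can depend on the design. Let $p=1$, and let $\pi_n$ equal $\sqrt n$ except at the points $0$ and $1+n^{-1/4}$, where it vanishes. Use $d(e)=e^2/2$ with standard normal errors and $\sum x_i^2=nh$. When $\beta_0=1$, moving to the well at $1+n^{-1/4}$ saves $\sqrt n$ in penalty and costs $h\sqrt n/2+O_P(n^{1/4})$ in loss. So the OP holds at $\beta_0=1$ for $h>2$ and fails for $h<2$. At every other $\beta_0$ it holds for all $h$.

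Such points are always exceptional. Let $e_j$ be the $j$-th coordinate vector.

**Theorem 2.2.** *For a nonrandom penalty the following are equivalent.*

*(i) For some regular loss, the OP holds at $\beta_0=0$ and, for each $j$, at $\beta_0=\theta e_j$ for almost every $\theta$.*

*(ii) Each $\pi_{nj}$ satisfies Condition 4 and is flat at almost every $\theta$.*

*(iii) For every regular loss and every $S$, the OP holds at almost every $\beta_0$ with support $S$.*

*The equivalence remains true if "almost every" is replaced throughout by "locally uniformly". This means along every sequence whose coordinates in $S$ stay in a compact subset of $\mathbb R\setminus\{0\}$.*

The proof is in Sec. 5.2. Statement (ii) involves no loss, design or error law, so it describes the class of oracle penalties completely. The example shows that "almost every" cannot be improved to "every".

### 2.3. Increasing Dimension

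Now let $p$, $S$ and $\beta_0$ depend on $n$ arbitrarily. Take IID $N(0,\sigma^2)$ errors, $d(e)=e^2/2$ and a nonrandom penalty. Let $\hat\beta$ minimize $Q_n$ over vectors with at most $k=k_n$ nonzero entries, in one of two regimes:

* **(A)** $k=p\le n$, so there is no constraint;
* **(B)** $|S|<k\le p$ and $k\log p=o(n)$.

Write $X$ for the design matrix and, in this setting, $H=X'X/n$. A sequence of designs is *well conditioned* if, for large $n$, all principal submatrices of $H$ of order at most $2k$ have their eigenvalues in a fixed interval $[b,B]\subset(0,\infty)$. Let $\hat\beta^{or}$ be the least squares estimator supported on $S$.

Put $\phi_j(u)=\pi_{nj}(\beta_{0j}+u/\sqrt n)$. For $j\notin S$ and $h>0$, let

$$\tau_{nj}(h)=\inf_{u\ne0}\Big\{\frac{\phi_j(u)}{|u|}+\frac{h|u|}2\Big\},$$

which is a rescaling of the threshold level in [11]. For $j\in S$, let $\Delta_{nj}(x,h)$ be the largest distance from $x$ to a minimizer of $u\mapsto\phi_j(u)+h(u-x)^2/2$.

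**Theorem 2.3.** *In either regime the following are equivalent.*

*(i) For every $\sigma>0$ and every well conditioned sequence of designs, $P(\hat\beta_{S^c}=0)\to1$ and $\sqrt n\,|\hat\beta-\hat\beta^{or}|\to0$ in Euclidean norm.*

*(ii) For all $h,\nu>0$,*
$$\sum_{j\notin S}e^{-\tau_{nj}(h)^2/\nu}\to0\quad\text{and}\quad\sum_{j\in S}\int\min\{1,\Delta_{nj}(x,h)^2\}\,e^{-x^2/\nu}\,dx\to0. \tag{2.1}$$

The proof is in Sec. 5.3. For example, if $\pi_{nj}(t)=n\lambda_j|t|$, then $\tau_{nj}(h)=\sqrt n\lambda_j$ and $\Delta_{nj}(x,h)=\min(\sqrt n\lambda_j/h,|x+\sqrt n\beta_{0j}|)$. So (2.1) says that $n\sum_{j\in S}\lambda_j^2\to0$ and that $\sum_{j\notin S}e^{-n\lambda_j^2/\nu}\to0$ for all $\nu$. These are the exact counterparts of the conditions on $a_n$ and $b_n$.

## 3. Choosing Weights and Shapes

Let $p$ and $\beta_0$ be fixed again. We first give the correct form of the theorems in [6].

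**Corollary 3.1.** *Let the loss be regular and $\pi_{nj}=n\lambda_jf_j$, where the $f_j$ are finite, nonrandom penalties. Let the $\lambda_j\in[0,\infty)$ be any functions of the data with $\sqrt na_n\to0$ and $\sqrt nb_n\to\infty$. For $j\in S$, suppose $f_j(t)-f_j(\beta_{0j})=O(|t-\beta_{0j}|)$ as $t\to\beta_{0j}$. Then the OP holds if and only if*
$$\liminf_{t\to0}f_j(t)/|t|>0\quad\text{for every }j\notin S. \tag{3.1}$$
*If $f_j'(0)=0$ for some $j\notin S$, then $P(\hat\beta_{S^c}=0)\to0$.*

*Proof.* Let $j\in S$. Since $f_j\ge0$, there is a $C$ with $f_j(t)\ge f_j(\beta_{0j})-C|t-\beta_{0j}|$ for all $t$. Hence $g_{nj}(u)\ge-C\sqrt n\lambda_j|u|$ for all $u$. Also $|g_{nj}|=O_P(\sqrt n\lambda_j)$ uniformly on bounded sets. So $\pi_{nj}$ is flat at $\beta_{0j}$. Under (3.1), $\kappa_{nj}(K)$ is eventually at least a constant times $\sqrt nb_n$ for $j\notin S$, and Theorem 2.1(a) applies.

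Suppose instead that $\liminf_{t\downarrow0}f_j(t)/t=0$ for some $j\notin S$. The other side is symmetric. Steps 1 and 2 of Sec. 5.1 do not use Condition 4, so $\hat u-TZ_n=o_P(1)$ on the event $\{\hat\beta_{S^c}=0\}$. On that event, (5.1) and (5.2) give
$$0=\liminf_{t\downarrow0}\phi_j(t)/t\ge W_{nj}-o_P(1),$$
where $W_{nj}$, defined in Sec. 5.1, has a nondegenerate centered normal limit. Thus $\limsup P(\hat\beta_{S^c}=0)\le1/2$. If $f_j'(0)=0$, both signs of $t$ can be used. The event then forces $W_{nj}=o_P(1)$, so its probability tends to zero. ∎

This is an asymptotic form of the converse conjectured in [6]. For instance, with these weights the polynomial shape $\sum_{m=1}^6\alpha_m|t|^m$, $\alpha_m\ge0$, has the OP at a sparse $\beta_0$ exactly when $\alpha_1>0$.

Next we ask which shapes achieve the OP with no adaptive weights. Let $f$ be a finite, even penalty that is nondecreasing on $[0,\infty)$. Put
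$$\ell_n=\inf_{0<u\le1}\frac{f(u/\sqrt n)}u,\qquad\omega_n(I)=\sup_{t\in I}\{f(t+n^{-1/2})-f(t)\}.$$

**Corollary 3.2.** *There are constants $\mu_n$ for which $\pi_{nj}=\mu_nf$ satisfies the locally uniform version of Theorem 2.2 if and only if $\ell_n>0$ for large $n$ and $\omega_n(I)/\ell_n\to0$ for every compact interval $I\subset(0,\infty)$.*

*Proof.* For $K\ge1$, monotonicity gives $\mu_n\ell_n/K\le\kappa_{nj}(K)\le\mu_n\ell_n$. So Condition 4 says $\mu_n\ell_n\to\infty$. At any $\theta_n\in I$,
$$\mu_n\{f(\theta_n+n^{-1/2})-f(\theta_n)\}\le\inf_{(1,2)}g_{nj}-\inf_{(-1,0)}g_{nj}.$$
So Condition 5 forces $\mu_n\omega_n(I)\to0$. This proves necessity.

Conversely, take $\mu_n=m_n/\ell_n$. Let $m_n\to\infty$ so slowly that $m_n=o(\sqrt n)$ and $\mu_n\omega_n([1/r,r])\to0$ for each integer $r$. Since $\sqrt n\ell_n$ is nondecreasing, $\mu_n=o(n)$. Let $\theta$ range over a compact subset of the interior of $I$. When $\theta+u/\sqrt n\in I$, we have $|g_{nj}(u)|\le(|u|+2)\mu_n\omega_n(I)$ for large $n$. Otherwise $-g_{nj}(u)\le\mu_nf(\theta)=o(n)=o(u^2)$. So the penalty is flat, locally uniformly. ∎

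In words, the shape must be strictly rougher at the origin than anywhere else. If $f$ is locally Lipschitz and nonconstant on $(0,\infty)$, the criterion reduces to $f(t)/t\to\infty$ as $t\downarrow0$. This excludes $|t|$, $\min(|t|,1)$ and $\log(1+|t|)$. It admits the bridge penalties with exponent below one, and also $|t|\log(e+1/|t|)$.

## 4. Discussion

The view in [6] that oracle penalties are plentiful is correct, and the class is larger than any differentiability condition can describe. It contains penalties that are discontinuous, oscillating, or infinite off a fine grid. It does not contain the shapes with $f'(0)=0$ for which the property was claimed.

Theorem 2.1 uses the model only through Conditions 1–3, so it applies to any criterion that satisfies them. The uniformity in Theorem 2.2 cannot extend to coefficients near zero, where Conditions 4 and 5 conflict. This agrees with the known nonuniformity of sparse estimators [18].

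Theorems 2.2 and 2.3 concern nonrandom penalties. Theorem 2.3 also assumes normal errors, and it bounds the model size when $p>n$. It characterizes the penalties that work for all well conditioned designs and all noise levels, so it does not give the best tuning constant for one particular design.

## 5. Supplement: Proofs from Sec. 2

### 5.1. Fixed Dimension, Sec. 2.1

Write $\phi_j(u)=\pi_{nj}(\beta_{0j}+u/\sqrt n)$, and for $j\in S$ take $g_{nj}$ and $c_{nj}$ at $\theta=\beta_{0j}$. The vector $\hat u$ minimizes $G_n(u)+\sum_j\phi_j(u_j)$. Each $\phi_j(\hat u_j)$ is finite because $Q_n(0)<\infty$. Changing one coordinate gives

$$\phi_j(\hat u_j)\le\phi_j(\hat u_j+t)+G_n(\hat u+te_j)-G_n(\hat u). \tag{5.1}$$

Let $W_n=Z_n-HTZ_n$. For $j\in S$, $W_{nj}=0$. For $j\notin S$, $W_{nj}$ is a fixed nonzero linear function of $Z_n$. On any sequence of events where $\hat u-TZ_n=o_P(1)$, Condition 1 gives, uniformly over bounded $t$,

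$$G_n(\hat u+te_j)-G_n(\hat u)=-tW_{nj}+\tfrac12H_{jj}t^2+o_P(1)|t|. \tag{5.2}$$

**Proof of Theorem 2.1(a).**

**Step 1.** *Flatness gives $\hat u=O_P(1)$.* Let $\eta_n\to0$ be the largest of the suprema in Condition 6 over $j\in S$. Evaluating at $u=-\sqrt n\beta_{0j}$ gives $c_{nj}\le\eta_n(1+n\beta_{0j}^2)$. Since also $g_{nj}\ge-c_{nj}$, there is a constant $C$ with
$$g_{nj}(u)\ge-C\eta_n\{1+\min(u^2,n)\}\quad\text{for all }u.$$
Choose $v$ with $v_{S^c}=0$ and with $|v_j|\le1$, $g_{nj}(v_j)=0$ for $j\in S$. Comparing $\hat u$ with $v$ gives
$$G_n(\hat u)+\sum_{j\in S}g_{nj}(\hat u_j)\le G_n(v)=O_P(1).$$
By Condition 2, $(\gamma-Cp\eta_n)\min(|\hat u|^2,n)\le O_P(1)$, which proves the claim.

**Step 2.** *If $\hat u=O_P(1)$ and Condition 5 holds for $j\in S$, then $\hat u-TZ_n=o_P(1)$ on $\{\hat\beta_{S^c}=0\}$.* For $u$ with $u_{S^c}=0$,
$$G_n(u)=\tfrac12(u-TZ_n)'H(u-TZ_n)-\tfrac12Z_n'TZ_n+r_n(u).$$
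Fix $K$ and $\delta>0$, and cover $[-K,K]$ by finitely many open intervals of length $\delta$. W.h.p., for each $j\in S$, every one of these intervals contains a point where $g_{nj}\le\delta$, and $g_{nj}\ge-\delta$ on $[-K,K]$.

Suppose $|\hat u|\le K$, $|TZ_n|\le K$ and $\hat u_{S^c}=0$. Then there is a $v$ supported on $S$ with $|v_j-(TZ_n)_j|\le\delta$ and $g_{nj}(v_j)\le\delta$ for $j\in S$. Comparing $\hat u$ with $v$ gives
$$\tfrac12(\hat u-TZ_n)'H(\hat u-TZ_n)\le\tfrac12\|H\|p\delta^2+2p\delta+o_P(1).$$
Since $\delta$ and $K$ are arbitrary, the claim follows.

**Step 3.** *If $\hat u=O_P(1)$ and Condition 4 holds for $j\notin S$, then $P(\hat\beta_{S^c}=0)\to1$.* Let $\Lambda_n=O_P(1)$ be the Lipschitz constant of $G_n$ on $\{|u|\le K\}$. If $|\hat u|\le K$ and $j\notin S$, then (5.1) with $t=-\hat u_j$ gives $\kappa_{nj}(K)|\hat u_j|\le\Lambda_n|\hat u_j|$. Since $\kappa_{nj}(K)>\Lambda_n$ w.h.p., $\hat u_j=0$. This step is the standard sparsity argument; compare [2, 7]. ∎

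**Proof of Theorem 2.1(b).** Steps 2 and 3 prove sufficiency. For necessity assume oracle equivalence, so that $\hat u=O_P(1)$ and (5.2) holds.

For $E_n\in\mathcal F_n$, a nonempty open $O$ and $\delta>0$,
$$P(E_n^c)\le P\{P(Z_n\in O\mid\mathcal F_n)<\delta\}+\delta^{-1}P(E_n^c,\ Z_n\in O).$$
Because the score is free, we obtain
$$P(E_n^c,\ Z_n\in O)\to0\quad\Longrightarrow\quad P(E_n)\to1. \tag{5.3}$$

**Step 1.** *The corner.* Let $j\notin S$. W.h.p. $\hat u_j=0$, and then (5.1) and (5.2) give
$$\phi_j(t)/t\ge W_{nj}-\tfrac12H_{jj}K-o_P(1)\quad\text{for }0<t\le K.$$
For any $A$, the event $W_{nj}>A+H_{jj}K/2+1$ has the form $\{Z_n\in O\}$ with $O$ nonempty and open. By (5.3), $\inf_{0<t\le K}\phi_j(t)/t\ge A$ w.h.p. Negative $t$ is treated in the same way, using large negative $W_{nj}$. This is Condition 4.

**Step 2.** *Local flatness.* Let $j\in S$ and write $m(I)=\inf_I\phi_j$. Let $I$ and $\tilde I$ be nonempty bounded open intervals whose union has diameter $D$. Choose a nonempty open interval $I_0$ with closure in $I$, and put $O=\{z:(Tz)_j\in I_0\}$. This set is nonempty since $T_{jj}>0$.

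On $\{Z_n\in O\}$, outside an event of vanishing probability, $\hat u_j\in I$. Apply (5.1) and (5.2) with $\hat u_j+t$ ranging over $\tilde I$, and recall that $W_{nj}=0$. This gives
$$m(I)<\infty\quad\text{and}\quad m(I)\le m(\tilde I)+H_{jj}D^2. \tag{5.4}$$
By (5.3), statement (5.4) holds w.h.p.

Fix $K\ge1$ and an integer $N$, and put $I_i=((i-1)K/N,(i+1)K/N)$ for $|i|\le N$. Apply (5.4) in both directions to each adjacent pair, for which $D=3K/N$. W.h.p. all the $m(I_i)$ are then finite and lie within $18H_{jj}K^2/N$ of one another.

Let $I\subset[-K,K]$ be a nonempty open interval. For large $N$, each of $I$ and $[-1,1]$ contains some $I_i$ and is covered by their union. So $m(I)$ and $c_{nj}$ both lie between the smallest and largest $m(I_i)$. Since $N$ is arbitrary, $m(I)-c_{nj}\to0$. This is Condition 5. ∎

For part (c), recall that $\Gamma\subset\mathbb R^p\times\mathbb R^p$ is *cyclically monotone* if $\sum_{i=1}^mz_i'(u_{i+1}-u_i)\le0$ whenever $(z_1,u_1),\dots,(z_m,u_m)\in\Gamma$ and $u_{m+1}=u_1$. We use the following theorem of McCann [14].

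*Given two probability measures on $\mathbb R^p$, the first absolutely continuous, there is only one joint law with these marginals and a cyclically monotone support.*

**Proof of Theorem 2.1(c).**

**Step 1.** *The OP implies oracle equivalence.* The pairs $(Z_n,\hat u)$ are tight. Let $\Pi$ be a subsequential limit law. Its marginals are $N(0,J)$ and $N(0,TJT)$.

Take $m$ independent copies of the experiment, indexed by $i$, and put $\hat u^{m+1}=\hat u^1$. The penalty is the same in every copy, so
$$G_n^i(\hat u^i)+\sum_j\phi_j(\hat u^i_j)\le G_n^i(\hat u^{i+1})+\sum_j\phi_j(\hat u_j^{i+1}).$$
Sum over $i$. The penalties and the quadratic terms cancel, leaving
$$\sum_{i=1}^m(Z_n^i)'(\hat u^{i+1}-\hat u^i)\le o_P(1).$$
Hence the closed set $\{\sum_iz_i'(u_{i+1}-u_i)\le0\}$ has full measure under $\Pi^{\otimes m}$, and so it contains $(\operatorname{supp}\Pi)^m$. Thus $\operatorname{supp}\Pi$ is cyclically monotone.

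For $Z\sim N(0,J)$, the law of $(Z,TZ)$ has the same marginals. Its support is cyclically monotone because $Tz$ is the gradient of the convex function $z'Tz/2$. By McCann's theorem it equals $\Pi$. This holds for every limit law, so $\hat u-TZ_n\to0$.

**Step 2.** *A bound on distant wells.* Suppose the OP holds for one regular loss. By Step 1 and part (b), Conditions 4 and 5 hold. Fix $j\in S$ and $R$.

For $|t|\le R\sqrt n$, replace the $j$-th entry of $\hat u$ by $t$. The resulting vector has squared norm at most $t^2+|\hat u|^2$, which is at most $(R+1)^2n$ w.h.p. Moreover $G_n(\hat u)=O_P(1)$, and $g_{nj}(\hat u_j)\ge-o_P(1)$ by Condition 5. So (5.1) and Condition 3 give
$$\inf_{|t|\le R\sqrt n}\{g_{nj}(t)+B_{R+1}t^2\}\ge-O_P(1).$$
The left side is nonrandom, so it is eventually bounded below by a constant. For large $|t|$ this constant is absorbed by a second term $B_{R+1}t^2$. For bounded $t$ we use Condition 5. Therefore
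$$g_{nj}(t)\ge-2B_{R+1}t^2-o(1)\quad\text{uniformly over }|t|\le R\sqrt n. \tag{5.5}$$

**Step 3.** *Condition 6.* Suppose the OP holds for every regular loss. Use $d(e)=e^2/2$, standard normal errors, and a design with $X'X=nh\,\mathrm{Id}$. Then
$$G_n(u)=\tfrac h2|u|^2-Z_n'u\le h|u|^2+|Z_n|^2/(2h)\quad\text{for all }u.$$
Step 2 now needs no restriction on $t$, and it gives $g_{nj}(t)\ge-2ht^2-o(1)$ uniformly on $\mathbb R$. Since $h>0$ is arbitrary, Condition 6 holds. The converse is part (a). ∎

### 5.2. Independence of the Loss, Sec. 2.2

**Proof of Theorem 2.2.** Theorem 2.1(a) shows that (ii) implies (iii), and (iii) clearly implies (i). Assume (i). By Theorem 2.1(b) and (c), Condition 4 holds for every $j$ and Condition 5 holds at almost every $\theta$.

It remains to prove Condition 6. We do so by improving the constant in (5.5) to $o(1)$ at density points, a classical device in differentiation theory [19]. Fix $j$ and drop it from the notation.

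**Step 1.** *Chaining.* Fix $R$ and put $C=2B_{2R+2}$. This constant does not depend on $\theta$, because $G_n$ does not involve $\beta_0$. By (5.5), for almost every $\theta\in(-R,R)$ and all large $n$,
$$c_n(\theta)<\infty\quad\text{and}\quad\pi_n(t)\ge c_n(\theta)-Cn(t-\theta)^2-1\ \text{ for all }|t|\le R+1. \tag{5.6}$$
Let $E_N$ be the set of $\theta\in(-R,R)$ for which (5.6) holds for all $n\ge N$. It is Borel, since $c_n$ is lower semicontinuous and $\inf_{|t|\le R+1}\{\pi_n(t)+Cn(t-\theta)^2\}$ is upper semicontinuous in $\theta$. The sets $E_N$ increase to a set of full measure in $(-R,R)$.

Let $\theta\in E_N$, $n\ge N$ and $|\tilde\theta|\le R$. Minimizing (5.6) over $|t-\tilde\theta|\le n^{-1/2}$ gives
$$c_n(\tilde\theta)\ge c_n(\theta)-2Cn(\tilde\theta-\theta)^2-2C-1. \tag{5.7}$$

Now take $|t|\le R$ with $t\neq\theta$, and divide the segment from $\theta$ to $t$ into $m$ equal pieces. Suppose each piece meets $E_N$, and choose one point of $E_N$ in each. These points lead from $\theta$ to $t$ in $m+1$ steps, each of length at most $2|t-\theta|/m$. Apply (5.7) to each step and use $\pi_n(t)\ge c_n(t)$. With $u=\sqrt n(t-\theta)$, we get
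$$g_n(u)\ge-\frac{16C}m u^2-(m+1)(2C+1). \tag{5.8}$$

**Step 2.** *Density points.* Almost every $\theta\in(-R,R)$ satisfies Condition 5 and is a point of some $E_N$ at which $E_N$ has density one. Fix such a $\theta$ and an integer $m$.

By density, there is an $r>0$ such that all $m$ pieces meet $E_N$ whenever $0<|t-\theta|\le r$. Choose $\tilde N\ge N$ so that $(-R,R)\setminus E_{\tilde N}$ has measure less than $r/m$. If $|t-\theta|>r$ and $|t|\le R$, each piece is longer than $r/m$ and so meets $E_{\tilde N}$. Hence (5.8) holds for all $|t|\le R$ and all $n\ge\tilde N$.

Use Condition 5 for bounded $u$ and (5.8) for large $u$, and then let $m\to\infty$. This gives
$$\sup_{|\theta+u/\sqrt n|\le R}\frac{-g_n(u)}{1+u^2}\to0.$$
Taking $t=0$ shows that $c_n(\theta)=o(n)$. If $|\theta+u/\sqrt n|>R$, then $u^2\ge n(R-|\theta|)^2$ while $-g_n(u)\le c_n(\theta)$. So Condition 6 holds at $\theta$. Since $R$ is arbitrary, (ii) follows.

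**Step 3.** *The locally uniform version.* Theorem 2.1 and (5.5) apply along sequences. So Condition 5 holds along every sequence in a compact subset of $(-R,R)\setminus\{0\}$, and (5.6) holds along it for large $n$. It follows that each such compact set lies in some $E_N$; otherwise we could choose a sequence violating (5.6) infinitely often.

Thus, given a compact $A\subset(-R,R)\setminus\{0\}$, some $E_N$ contains an $r$-neighborhood of $A$. The same $r$ and $\tilde N$ then serve for all $\theta\in A$ in Step 2, and Condition 6 holds along every sequence in $A$. ∎

### 5.3. Increasing Dimension, Sec. 2.3

**Proof of Theorem 2.3.** Put $Z=X'\epsilon/\sqrt n$, $u^o=\sqrt n(\hat\beta^{or}-\beta_0)$ and $W=Z-Hu^o$. Then $W_S=0$ and, up to a term free of $u$,
$$G_n(u)=\tfrac12(u-u^o)'H(u-u^o)-W'u. \tag{5.9}$$

**Step 1.** *Sufficiency.* Take $h=b/2$, and write $\tau_j=\tau_{nj}(h)$ and $\Delta_j=\Delta_{nj}(u^o_j,h)$.

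Each $W_j$ is centered normal with variance at most $\sigma^2B$. By the first limit in (2.1) and a union bound, w.h.p. $|W_j|\le\tau_j/2$ for all $j\notin S$. We work on this event. The same limit gives $\min_{j\notin S}\tau_j\to\infty$.

For $j\in S$, $u_j^o$ is centered normal with variance in $[\sigma^2/B,\sigma^2/b]$. Its density is therefore at most a constant times $e^{-bx^2/(2\sigma^2)}$. The second limit in (2.1) gives $\sum_{j\in S}\min(1,\Delta_j^2)\to0$ in mean, and hence $\sum_{j\in S}\Delta_j^2\to0$.

Let $v_{S^c}=0$, and for $j\in S$ let $v_j$ minimize $\phi_j(u)+h(u-u_j^o)^2/2$. This vector is feasible, and $\hat u-u^o$ has at most $2k$ nonzero entries. Comparing $\hat u$ with $v$ in (5.9) gives
$$h|\hat u-u^o|^2-W'\hat u+\sum_j\phi_j(\hat u_j)\le\tfrac B2\sum_{j\in S}\Delta_j^2+\sum_{j\in S}\phi_j(v_j).$$
The quantity $\phi_j(\hat u_j)+h(\hat u_j-u_j^o)^2/2$ is at least $\phi_j(v_j)$ when $j\in S$. When $j\notin S$, it is at least $\tau_j|\hat u_j|\ge W_j\hat u_j$. Therefore
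$$h|\hat u-u^o|^2\le B\sum_{j\in S}\Delta_j^2\to0.$$

Suppose $\hat u_j\ne0$ for some $j\notin S$. Setting this entry to zero is feasible, so (5.9) gives
$$\phi_j(\hat u_j)\le|\hat u_j|\big(|W_j|+B|\hat u-u^o|+\tfrac B2|\hat u_j|\big).$$
Since $|\hat u_j|\le|\hat u-u^o|$ and $h\le B$, this implies $\tau_j\le\tau_j/2+2B|\hat u-u^o|$. W.h.p. this fails for all $j\notin S$ at once. So (i) holds.

**Step 2.** *Necessity of the first limit.* Fix $h,\sigma>0$. We use designs with $H_{SS}=h\,\mathrm{Id}$, $H_{S^cS}=0$ and all $H_{jj}\le2h$. On the event $\{\hat\beta_{S^c}=0\}$, changing any one coordinate is feasible. So for $j\notin S$ we have $\phi_j(t)+ht^2\ge tZ_j$ for all $t$.

The infimum defining $\tau_{nj}(2h)$ is the smaller of the infima over the two half-lines. Hence there are nonrandom signs $s_j$ such that $\{\hat\beta_{S^c}=0\}$ is contained in
$$F_n=\{s_jZ_j\le\tau_{nj}(2h)\text{ for all }j\notin S\}.$$
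The standard normal tail at $x\ge0$ is at least $ce^{-x^2}$ for a constant $c>0$. So if the $Z_j$, $j\notin S$, are independent centered normals with variance at least $h\sigma^2/2$, then
$$P(F_n)\le\exp\Big\{-c\sum_{j\notin S}e^{-2\tau_{nj}(2h)^2/(h\sigma^2)}\Big\}. \tag{5.10}$$
In regime (A), take $H=h\,\mathrm{Id}$. Then (5.10) applies directly.

In regime (B), fix $X_S$ with $H_{SS}=h\,\mathrm{Id}$. Draw the other columns independently from $N(0,hP_\perp)$, where $P_\perp$ projects onto the orthogonal complement of the columns of $X_S$. Its rank is $n-|S|=n(1-o(1))$.

The singular values of an $N\times m$ standard normal matrix, $m\le N$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [20]. Take $t=\sqrt n/10$ and a union bound over at most $(p+1)^{2k}=e^{o(n)}$ subsets of columns. This shows that w.h.p. the design satisfies the eigenvalue bounds with $[b,B]=[h/2,2h]$.

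Given $\epsilon$, the $Z_j$ with $j\notin S$ are IID centered normal with variance $h|P_\perp\epsilon|^2/n$, and this exceeds $h\sigma^2/2$ w.h.p. So (5.10) holds up to $o(1)$ after averaging over the design. Consequently it holds up to $o(1)$ for some nonrandom sequence of designs that satisfy the eigenvalue bounds.

In both regimes, (i) gives $P(F_n)\to1$, so the sum in (5.10) tends to zero. Since $h$ and $\sigma$ are arbitrary, the first limit in (2.1) follows.

**Step 3.** *Necessity of the second limit.* Use the same designs. The $u_j^o$, $j\in S$, are IID $N(0,\sigma^2/h)$. On $\{\hat\beta_{S^c}=0\}$, each $\hat u_j$ with $j\in S$ minimizes $\phi_j(u)+h(u-u_j^o)^2/2$.

The set of minimizers of $\phi_j(u)+h(u-x)^2/2$ is monotone in $x$, so it is a single point for all but countably many $x$. Thus (i) implies $\sum_{j\in S}\Delta_j^2\to0$, where $\Delta_j=\Delta_{nj}(u_j^o,h)$.

By independence, $\prod_{j\in S}Ee^{-\Delta_j^2}\to1$, and so $\sum_{j\in S}E(1-e^{-\Delta_j^2})\to0$. Since $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$, this gives the second limit in (2.1) with $\nu=2\sigma^2/h$. ∎

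### 5.4. Convex Losses, Lemma 1

**Proof of Lemma 1.** The argument follows [21], with an added dyadic decomposition. Put $Z_n=n^{-1/2}\sum x_i\psi(\epsilon_i)$. It is asymptotically normal with covariance $E\psi(\epsilon)^2\,\Sigma$. Then $G_n(u)=D_n(u)-Z_n'u$, where
$$D_n(u)=\sum_i\zeta_i(x_i'u/\sqrt n),\qquad\zeta_i(t)=\int_0^t\{\psi(\epsilon_i)-\psi(\epsilon_i-s)\}\,ds.$$
Each $\zeta_i$ is convex and nonnegative, with $E\zeta_i(t)=\alpha t^2/2+o(t^2)$ and $|\zeta_i(t)|\le|t||\psi(\epsilon_i)-\psi(\epsilon_i-t)|$.

**Step 1.** *Condition 1.* Computing means and variances gives $r_n(u)=D_n(u)-\frac12u'Hu\to0$ for each $u$, with $H=\alpha\Sigma$. By the convexity lemma of [21], the convergence is uniform on bounded sets.

For $0<s<1$, convexity of $D_n$ bounds every one-sided derivative of $r_n$ in a unit direction, on $\{|u|\le K\}$, from above by
$$\tfrac s2\|H\|+\tfrac2s\sup_{|u|\le K+1}|r_n(u)|.$$
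This also bounds the Lipschitz constant. Since $s$ is arbitrary, Condition 1 follows.

**Step 2.** *Conditions 2 and 3.* Fix $R\ge1$. For large $n$ and $|u|\le4R\sqrt{pn}$, the mean of $D_n(u)$ is bounded above and below by positive constants times $|u|^2$, and its variance is $O(|u|^2)$.

Let $\rho=2^m\le2R\sqrt n$. Consider the vertices of $[-2\rho,2\rho]^p$ and a $\delta\rho$-net of the sphere of radius $\rho$, whose size does not depend on $m$. By Chebyshev's inequality, with probability $1-O(4^{-m})$ we have $c\rho^2\le D_n\le C\rho^2$ at all these points. The constants $c$ and $C$ depend on $R$ but not on $m$ or $\delta$.

By convexity, $0\le D_n\le C\rho^2$ on the cube, so $D_n$ is $C\rho$-Lipschitz on the ball of radius $\rho$. Taking $\delta=c/(2C)$ gives $D_n\ge c\rho^2/2$ on the sphere.

Sum the failure probabilities over $m\ge m_0$, and use that $D_n(tu)/t$ is nondecreasing in $t>0$. For large $n$, with probability $1-O(4^{-m_0})$,
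$$D_n(u)\ge\tfrac c4|u|\min(|u|,\sqrt n)\ \text{ for }|u|\ge2^{m_0},\qquad D_n(u)\le4C|u|^2\ \text{ for }2^{m_0}\le|u|\le R\sqrt n.$$
The constants do not depend on $m_0$. Also $Z_n=O_P(1)$, and $G_n=O_P(1)$ on bounded sets. Conditions 2 and 3 follow. ∎
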